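# Matching Achievability and Converse Bounds, up to Logarithms, for Sparse Imaging from Fourier Segments with Unknown Translations

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider an $n$-pixel image, $k$-sparse in the pixel or Haar basis, acquired in $B$ segments of $s$ Fourier samples, each segment having its own unknown translation. The segments are too short to be reconstructed separately, so $R=k/s$ is large. We study the best worst-case distortion, modulo a global translation, over all non-adaptive sampling patterns and all decoders, for noise of root-mean-square size at most $\sigma$. All statements hold up to factors polylogarithmic in $n/\sigma$, and $s$ and $R$ must exceed such a factor. For two-dimensional images the distortion is at least a constant when $B\ll R^2$, and is $\min\{1,\sigma^2nR\}$ when $R^2\ll B\ll R^3$. For polynomially small $\sigma$, it is $\sigma^2R^2$ when $B\gg R^3$. Polynomial-time decoders attain both rates. Thus, at polynomially small noise, $k\sqrt B$ samples are necessary and sufficient. At such noise levels one round of feedback restores the motion-free rates, whereas independent random sampling from any density needs at least $kB^{2/3}$ samples. Under worst-case rotations, no number of segments suffices when $s\ll\min\{k,\sqrt n\}$.**

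## I. Introduction

Suppose that $\mathbf x\in\mathbb C^n$ is a $k$-sparse image. If it stays still, then $k\,\mathrm{polylog}(n)$ well-chosen Fourier samples determine it stably [2], [3]. In magnetic resonance imaging (MRI), however, samples are collected in segments, and the subject may move between them:

$$\mathbf y_b=\mathbf A_b\,\mathcal T(\mathbf x,\theta_b)+\mathbf n_b,\qquad b=1,\dots,B. \tag{1}$$

Here $\mathbf A_b$ takes $s$ samples, and $\mathcal T(\cdot,\theta_b)$ moves the image to an unknown position.

Akçakaya and Tarokh [1] studied joint estimation of a sparse signal and such parameters. They used a Gaussian sensing matrix and held the numbers of segments and parameters constant. In their bound, the unknown parameters raise the distortion but leave the order of the number of measurements unchanged. They asked for results on partial Fourier matrices, for necessary conditions, and for feasible algorithms.

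These questions matter most when $B$ grows, because for constant $B$ a single segment already holds a constant fraction of the data. One wants to know whether many segments, each useless alone, can be pooled. The covering argument of [1] adds the complexity of the parameters to that of the signal, which suggests that about $k+B$ measurements should be enough.

There are many practical methods for joint reconstruction and motion correction [4]–[6], but few guarantees. Ohlsson et al. [7] recover one shift between two compressively sampled signals. Klug et al. [8] treat several integer shifts of a random signal in a known random subspace, and give conditions under which a non-convex loss is minimized at the true shifts. Roberts et al. [9] compute a Bayesian Cramér–Rao bound for a given acquisition with the motion supplied. In multi-reference alignment [10], each shifted copy is observed in full. None of these works determines how many short segments a sparse image requires.

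In this paper, we answer this question for translations, up to logarithmic factors. The number of Fourier samples is $k\sqrt B$, and not $k+B$. For two-dimensional images at low noise, we also determine the optimal distortion penalty for every $B$ outside two polylogarithmic transition windows.

The reason for the square root is as follows. The spectrum of a $k$-sparse image can consist of two parts, each filling about a fraction $1/k$ of the frequency domain. Only a segment that meets both parts says anything about their relative position, and only about $B(s/k)^2$ segments do so. Conversely, this many segments allow every part of a sampling set to serve as a navigator for every other part.

Several ingredients are borrowed. Navigators [11] and scout scans [12] are established MRI techniques. Dirac combs are the standard hard instances for Fourier sampling [2], and separated components are a known cause of instability in phase retrieval [13]. We also use windowing of off-grid frequencies [14], maximum-volume bases [15], and majority selection among estimates [16].

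Section II gives the model and the results. Section III describes the decoder and proves achievability. Section IV proves the necessary conditions, and Section V concludes.

## II. Measurement Model and Main Results

### A. Segmented Fourier Acquisitions

Fix a dimension $d\ge2$. Let $N$ be a power of two, $\Gamma=\{-N/2,\dots,N/2-1\}^d$ and $n=N^d$. Frequencies lie in $\mathbb K=[-\frac12,\frac12]^d$. For $t\in\mathbb R^d$ and $\mathbf x\in\mathbb C^\Gamma$, put

$$e_t(\omega)=e^{-2\pi i\,t\cdot\omega},\qquad f_{\mathbf x}=\sum_{p\in\Gamma}x_pe_p .$$

We write $|\cdot|$ for the maximum norm on $\mathbb R^d$, and $u_1,\dots,u_d$ for the canonical basis. The norm of $L^2(\mathbb K)$ is $\|\cdot\|$, and $\|h\|_S$ is the $\ell_2$ norm of the values of $h$ on a list $S$. Thus $\|f_{\mathbf x}\|=\|\mathbf x\|_2$.

Fix either the pixel basis or the isotropic Haar basis, and let $\Sigma_k$ be the set of unit vectors that are $k$-sparse in it. A *design* $\Omega$ consists of $B$ lists $\Omega_b$, each of $s$ points of $\mathbb K$. It has $m=Bs$ samples in total. For translations, Eq. (1) becomes

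$$y_b(\omega)=e_{\theta_b}(\omega)f_{\mathbf x}(\omega)+n_b(\omega),\qquad\omega\in\Omega_b. \tag{2}$$

Unless stated otherwise, $\mathbf x\in\Sigma_k$, the displacements $\theta_b\in\mathbb R^d$ satisfy $|\theta_b|\le N$, and the noise satisfies $\|\mathbf n\|_2^2\le m\sigma^2$ for a known $0<\sigma\le1$.

The absolute position of the image is not observable, so we use the pseudometric

$$\operatorname{dist}(\mathbf x,\hat{\mathbf x})=\inf_{t\in\mathbb R^d}\|f_{\mathbf x}-e_tf_{\hat{\mathbf x}}\| .$$

Let $D(\Omega)$ be the infimum over decoders of the worst-case value of $\operatorname{dist}^2$, taken over all admissible images, displacements and noise. Let $D^*=\inf_\Omega D(\Omega)$.

### B. Assumptions and Conventions

Put

$$R=k/s,\qquad\lambda=\lceil C_0\log(n/\sigma)\rceil,\qquad L=\lambda^{C_1},$$

where $C_0$ and $C_1$ are sufficiently large constants depending only on $d$. **We assume throughout that $L\le s\le k/L$ and $k\le n$.** We write $X\approx Y$ if $Y/L\le X\le LY$. Polynomial time means polynomial in $n$, $B$ and $1/\sigma$.

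The letters $c,C$ denote positive constants that depend only on $d$, and not on $C_0$ or $C_1$. A quantity bounded by $n^Ce^{-c\lambda}$ is called *negligible* and is denoted by $\delta$. The values of $c$, $C$ and $\delta$ may change between occurrences. Taking $C_0$ large makes each $\delta$ smaller than any fixed power of $\sigma/n$ that we need.

### C. Main Results

Without motion, $LR$ segments give distortion at most $L\sigma^2$ (see Lemma 8). Unknown translations change both quantities.

*Theorem 1:* For the model in Eq. (2), the following hold.

(a) If $B\le R^2/L$, then $D^*\ge c$.

(b) If $LR^2\le B\le R^3/L$, then $D^*\approx\min\{1,\ \sigma^2N^2R\}$.

(c) If $d=2$, $\sigma\le n^{-C_1}$ and $B\ge LR^3$, then $D^*\approx\sigma^2R^2$.

The upper bounds are attained by polynomial-time decoders, and the one in (b) holds for all $B\ge LR^2$. The lower bounds hold even if $|\theta_b|\le2$ for all $b$.

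*Proof:* The upper bounds are proved in Section III-C and the lower bounds in Section IV-B. ∎

The condition $B\ge R^2$ is the same as $m\ge k\sqrt B$, and $B\ge R^3$ is the same as $m\ge kB^{2/3}$. The usual random partial Fourier matrices do not reach the first of these thresholds.

*Theorem 2:* Let the $m$ frequencies be drawn independently from any one distribution on $\mathbb K$. If $B\le R^3/L$, then $D(\Omega)\ge c$ with probability at least $1-1/\lambda$.

The first threshold is also necessary when the motion and noise are random.

*Theorem 3:* Let $B\le R^2/L$. Suppose that the design has any distribution, the $\theta_b$ are i.i.d. $\mathcal N(0,U^2\mathbf I_d)$ with $U^2\ge R$, and $\mathbf n\sim\mathcal N_C(\mathbf 0,\sigma^2\mathbf I_m)$, all independently. Then for every decoder there is an $\mathbf x\in\Sigma_k$ with $\mathbb P(\operatorname{dist}^2(\mathbf x,\hat{\mathbf x})\ge c)\ge1/3$.

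At low noise, both costs in Theorem 1 come from fixing the design in advance.

*Theorem 4:* Let $\sigma\le n^{-C_1}$, and allow the second half of the segments to be chosen after the first half has been observed. Then a scheme with at most $LR$ segments achieves worst-case distortion at most $L\sigma^2$ in polynomial time.

Worst-case rotations rule out the pooling of short segments altogether.

*Theorem 5:* Let $d=2$ and $s\le\min\{k,N\}/L$. There are $\mathbf x,\mathbf x'\in\Sigma_k$ whose transforms, on the disc $\|\omega\|_2\le1/\sqrt2$, are negligible outside two disjoint annuli, with the following property. Any $s$ points of $\mathbb K$ can be rotated about the origin, by a common angle of at most $Ls/\min\{k,N\}$, so that $|f_{\mathbf x}|\le\sigma$ and $|f_{\mathbf x'}|\le\sigma$ at all of them.

These two images remain nearly orthogonal under every rigid motion. Yet both are consistent with all-zero data for any number of segments, even with feedback.

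Theorem 4 is proved in Section III-C, and Theorems 2, 3 and 5 in Section IV-C.

## III. Decoder and Proof of Achievability

### A. Sampling Lemmas

*Lemma 6:* There is a continuous $\chi:\mathbb R^d\to[0,1]$, of the form $\prod_l\chi_1(\omega_l)$, which equals $1$ for $|\omega|\le1$ and $0$ for $|\omega|\ge2$. For $0<a\le1$ and $v\in\mathbb R^d$, its Fourier transform satisfies

$$\sum_{p\in\mathbb Z^d}a^d|\hat\chi(a(p-v))|\le C\lambda^d,\qquad\sum_{|p-v|>\lambda/a}a^d|\hat\chi(a(p-v))|\le C\lambda^d\pi^{-\lambda}. \tag{3}$$

If the cube $|\omega-\xi|\le2a$ lies in the interior of $\mathbb K$, then $\chi((\omega-\xi)/a)e_v(\omega)$ is within $C\lambda^d\pi^{-\lambda}$, uniformly on $\mathbb K$, of a combination of the $e_p$ with $p\in\mathbb Z^d$ and $|p-v|\le\lambda/a$. The same holds in dimension one.

*Proof:* Let $\chi_1$ be the indicator of $[-\frac32,\frac32]$ convolved $\lambda$ times with the uniform density on $[-\frac1{2\lambda},\frac1{2\lambda}]$. Then $|\hat\chi_1|\le3$, and for $|z|\ge\lambda$,

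$$|\hat\chi_1(z)|\le3\Big(\frac{\lambda}{\pi|z|}\Big)^\lambda\le3\pi^{-\lambda}\Big(\frac\lambda z\Big)^2.$$

Summing gives Eq. (3) in one dimension, and taking products gives it in general. The summands are the moduli of the Fourier coefficients of the windowed exponential, which proves the approximation. ∎

We use one standard result from compressed sensing.

*Lemma 7:* ([3, Theorems 6.12 and 12.31]) Fix $k'\ge1$ and a set of $n'\ge3$ points $p\in\mathbb Z^d$. With probability at least $1/2$, a list $\mathcal V$ of $K=\lceil Ck'\log^4n'\rceil$ independent uniform points of $\mathbb K$ has the following property. Whenever a combination $h$ of at most $k'$ of these $e_p$ is observed on $\mathcal V$ with $\ell_2$ error at most $\eta$, $\ell_1$ minimization with constraint level $\eta$ returns $\tilde h$ with $\|\tilde h-h\|\le C\eta/\sqrt K$.

An image shifted by a fraction of a pixel is no longer sparse. The next lemma gives a sampling set that tolerates one such shift.

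*Lemma 8:* There is a list $\mathcal P$ of at most $\lambda^Ck$ points of $\mathbb K$ such that, for every $\mathbf x\in\Sigma_k$:

(i) The sum of $|f_{\mathbf x}(\omega)|^2$ over the points of $\mathcal P$ with $|\omega_1|\ge1/(24n)$ is at least $ck$.

(ii) Given $\eta$ and $\mathbf z$ with $\|\mathbf z-e_\theta f_{\mathbf x}\|_{\mathcal P}\le\eta$ for an unknown $|\theta|\le N$, one can compute in polynomial time a $k$-sparse $\hat{\mathbf x}$ such that $\|f_{\mathbf x}-e_tf_{\hat{\mathbf x}}\|\le C\eta/\sqrt k+\delta$ for some $|t|\le2N$.

*Proof:* Write $f=f_{\mathbf x}$, so that $|f|\le\sqrt n$, and let $\psi=\prod_l(1-e_{u_l})$. Each basis vector is a combination of at most $2^d$ indicators of boxes. Multiplying the transform of such an indicator by $\psi$ leaves $2^d$ exponentials. Hence $\psi f$ is a combination of at most $4^dk$ functions $e_p$ with $|p|\le N/2$. Its coefficients have $\ell_1$ norm at most $2^d\sqrt n$.

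Let $\epsilon=e^{-\lambda/(2d)}$. Partition $[\epsilon,\frac12-\epsilon]$ into $O(\lambda)$ intervals, each no longer than a quarter of the distance from its center to $\{0,\frac12\}$. Add their reflections about $0$ and take products. This gives $O(\lambda^d)$ boxes $I$, which cover $\mathbb K$ except for a set of measure at most $4d\epsilon$.

The concentric enlargement $4I$ lies in $\mathbb K$, and each $|\omega_l|$ varies on it by a factor of at most $3$. Thus $|\psi|$ is comparable on $4I$ to a number $\psi_I\ge ce^{-\lambda/2}$. Let $\alpha_I:\mathbb K\to4I$ be the coordinatewise increasing affine bijection, and put

$$h_I(v)=\chi(8v)\,(\psi e_\theta f)(\alpha_Iv)/\psi_I .$$

By Lemma 6, $h_I$ is uniformly close to a combination of at most $k'=4^dk(16\lambda+1)^d$ functions $e_p$ with $|p|\le2N+8\lambda$. The error is at most $C\sqrt n\,\lambda^de^{\lambda/2}\pi^{-\lambda}$, which is negligible. Take $\mathcal V$ from Lemma 7 for these parameters, and let $\mathcal P$ be the concatenation of the lists $\alpha_I\mathcal V$. Note that $k\le K\le\lambda^Ck$.

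From $\mathbf z$ we obtain $h_I$ on $\mathcal V$ with error at most $C\eta$. Apply Lemma 7, and undo the multiplication by $\psi/\psi_I$ on $I$, where the window equals $1$. This gives a function $\tilde f$ on $I$ with

$$\int_I|\tilde f-e_\theta f|^2\le C\operatorname{vol}(I)\,(\eta^2/k+\delta). \tag{4}$$

Set $\tilde f=0$ outside the boxes. Then $\|\tilde f-e_\theta f\|\le C\eta/\sqrt k+\delta$.

For each $t'$ in a grid of mesh $e^{-\lambda}$ in $[-N,N]^d$, minimize $\|\tilde f-e_{t'}f_{\hat{\mathbf x}}\|$ over $k$-sparse $\hat{\mathbf x}$. This amounts to keeping the $k$ largest coefficients in an orthonormal system, which quadrature computes to negligible error. Keep the best pair $(t',\hat{\mathbf x})$. Comparing it with $\mathbf x$ and the grid point nearest $\theta$ proves (ii).

For (i), use Eq. (4) with $\theta=0$, $\mathbf z=\mathbf 0$ and $\eta=\|f\|_{\alpha_I\mathcal V}$. In this case $\tilde f=0$. The slab $|\omega_1|\le1/(8n)$ carries at most $1/4$ of the energy of $f$, so the boxes not contained in it carry at least $1/2$. Their sample points satisfy $|\omega_1|\ge1/(24n)$. Summing Eq. (4) over these boxes proves (i). ∎

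Next we attach to each frequency a small cluster that detects displacement. Let

$$\gamma_i=\frac1{8N}\sin^2\frac{(2i-1)\pi}{4\lambda}\ \ge\ \frac1{32N\lambda^2},\qquad i=1,\dots,\lambda,$$

be the Chebyshev nodes of $[0,\frac1{8N}]$. The *cluster* $\mathcal C(\omega)$ consists of $\omega$ and the $d\lambda$ points $\omega\pm\gamma_iu_l$. For each $l$, one sign is chosen so that these points lie in $\mathbb K$.

*Lemma 9:* For $\mathbf x\in\Sigma_k$, $\omega\in\mathbb K$ and $|t|\le4N$,

$$|t|\,|f_{\mathbf x}(\omega)|\le40N\lambda^3\,\|(e_t-1)f_{\mathbf x}\|_{\mathcal C(\omega)}+\delta .$$

*Proof:* Choose $l$ with $|t_l|=|t|$, and let $\omega^{(i)}$ be the cluster points in direction $l$. On the interval of length $1/(8N)$ that starts at $\omega$ and contains them, $f=f_{\mathbf x}$ is within $\sqrt n/\lambda!$ of its Taylor polynomial of degree $\lambda-1$.

The Lagrange polynomials of the Chebyshev nodes $z_i\in[-1,1]$ are $\lambda^{-1}\big(1+2\sum_{j=1}^{\lambda-1}T_j(z_i)T_j(z)\big)$, so they are bounded by $2$ on the interval. Hence

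$$|f(\omega)|\le2\sum_i|f(\omega^{(i)})|+\delta_0$$

for a negligible $\delta_0$. If $|f(\omega)|\le2\delta_0$, the claim is immediate. Otherwise some $i$ has $|f(\omega^{(i)})|\ge|f(\omega)|/(4\lambda)$. Since $\gamma_i|t|\le\frac12$,

$$4\gamma_i|t|\le|e_t(\omega)-e_t(\omega^{(i)})|\le\frac{1+4\lambda}{|f(\omega)|}\,\|(e_t-1)f\|_{\mathcal C(\omega)}.$$

The lower bound on $\gamma_i$ finishes the proof. ∎

### B. Navigator-Based Decoder

Split $\mathcal P$ into $q\le\lambda^CR$ groups $G_1,\dots,G_q$ of at most $s/(2d^2\lambda)$ points each. Fix $r\in\{2,d+1\}$. For $J\in\{1,\dots,q\}^{r-1}$, let the *navigator* $\mathcal N_J$ be the concatenation of the clusters of all points in the groups indexed by $J$.

*Row* $J$ consists of $q$ segments, of which the $j$-th samples $\mathcal N_J$ and $G_j$. Each uses at most $s$ points. A *copy* consists of all $q^{r-1}$ rows. For $B\ge q^r$, our design consists of $\lfloor B/q^r\rfloor$ copies. Any remaining samples are placed arbitrarily and ignored.

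Given a copy, one of its rows (the *scout*) and an index $j_0$, the decoder forms a candidate in three steps.

*Step 1: Choose a navigator.* Use the scout's data on $G_1,\dots,G_q$. If $r=2$, let $J$ be the index maximizing $\|y\|_{G_j}$. If $r=d+1$, form the quadratic forms

$$W_j(t)=\sum_{\omega\in G_j}(\omega\cdot t)^2|y(\omega)|^2,$$

and search for a tuple $J$ with

$$W_j\le d\sum_{i\in J}W_i\qquad\text{for all }j. \tag{5}$$

Such a tuple exists. Each $\sqrt{W_j}$ is the support function of a centered, possibly degenerate, ellipsoid. From the union of these ellipsoids, pick a basis of their span with maximal volume. By Cramer's rule, every vector in the union has coefficients at most $1$ in modulus in this basis. Cauchy–Schwarz then gives Eq. (5) for any $J$ that lists the ellipsoids of the basis vectors.

*Step 2: Align row $J$.* Index the segments of row $J$ in this copy by $j$. Let $t_j$ minimize $\|y_j-e_ty_{j_0}\|_{\mathcal N_J}$ over a grid of mesh $e^{-\lambda}$ in $[-2N,2N]^d$. Define $\mathbf z=e_{-t_j}y_j$ on $G_j$.

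*Step 3: Reconstruct.* Apply Lemma 8(ii) to $\mathbf z$, taking as $\eta$ the bound in the next lemma.

*Lemma 10:* Let $\nu\ge\sigma$ and $\nu_0\le4\nu$. Suppose that the noise has norm at most $\nu_0$ on the scout, at most $\nu$ on row $J$, and at most $\nu\sqrt{10/q}$ on segment $j_0$ of row $J$. Then

$$\|\mathbf z-e_{\theta_{j_0}}f_{\mathbf x}\|_{\mathcal P}\le C\kappa\nu$$

in each of the following cases:

(i) $r=2$, $\nu_0^2\le ck/q$ and $\kappa=N\lambda^3$;

(ii) $r=d+1$, $\nu\le n^{-C}$ and $\kappa=1$.

*Proof:* Put $f=f_{\mathbf x}$ and $v_j=\theta_j-\theta_{j_0}-t_j$, so that $|v_j|\le4N$. Comparing $t_j$ with the grid point nearest $\theta_j-\theta_{j_0}$ gives

$$\|(e_{v_j}-1)f\|_{\mathcal N_J}\le\beta_j:=2\|\mathbf n_j\|_2+2\|\mathbf n_{j_0}\|_2+\delta,\qquad\sum_j\beta_j^2\le C\nu^2. \tag{6}$$

Also,

$$\|\mathbf z-e_{\theta_{j_0}}f\|_{G_j}\le\|(e_{v_j}-1)f\|_{G_j}+\|\mathbf n_j\|_2 .$$

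It remains to bound the first term on the right. We use the fact that translations do not change the moduli of the samples.

In case (i), Lemma 8(i) gives $\max_j\|f\|_{G_j}^2\ge ck/q$. The scout estimates each $\|f\|_{G_j}$ to within $\nu_0$. For a small enough constant in the hypothesis, it follows that $\|f\|_{G_j}\le2\|f\|_{G_J}$ for all $j$. Lemma 9 and Eq. (6) now give

$$\|(e_{v_j}-1)f\|_{G_j}\le C|v_j|\,\|f\|_{G_J}\le CN\lambda^3\beta_j+\delta .$$

In case (ii), let $[t]_j^2=\sum_{\omega\in G_j}(\omega\cdot t)^2|f(\omega)|^2$. Since $[t]_j$ is within $d\nu_0|t|$ of $\sqrt{W_j(t)}$, Eq. (5) gives

$$[t]_j\le C\sum_{i\in J}[t]_i+C\nu_0|t|. \tag{7}$$

By Lemma 8(i) and $q\le n^2$, some $j$ has $[u_1]_j\ge cn^{-2}$. By Eq. (7) and the bound on $\nu$, some $i\in J$ therefore has $\|f\|_{G_i}\ge cn^{-2}$. Lemma 9 and Eq. (6) then give

$$|v_j|\le Cn^2(N\lambda^3\beta_j+\delta)\le\frac1{dq}\qquad\text{for every }j.$$

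Hence $|e_{v_j}(\omega)-1|$ lies between $4|\omega\cdot v_j|$ and $2\pi|\omega\cdot v_j|$ throughout $\mathbb K$. Using Eq. (7) with $t=v_j$, we obtain

$$\|(e_{v_j}-1)f\|_{G_j}\le C\beta_j+C\nu_0/q .$$

In both cases, summing the squares over $j$ proves the lemma. ∎

### C. Proof of the Upper Bounds in Theorem 1 and of Theorem 4

Set $\nu^2=20\sigma^2q^rs$ and $\nu_0^2=10\nu^2/q^{r-1}=200\sigma^2qs$. Choose the copy, the scout and $j_0$ uniformly, in that order. By Markov's inequality, each of the following has probability at least $0.9$, conditionally on the preceding ones:

- the copy has noise norm at most $\nu$;
- the scout has noise norm at most $\nu_0$;
- segment $j_0$ of the selected row has noise norm at most $\nu\sqrt{10/q}$.

There are at most $B$ choices, and the decoder tries them all. Suppose that the condition in case (i) or (ii) of Lemma 10 holds. Since $0.9^3>1/2$, more than half of the candidates are then *good*, meaning that for some $|t|\le2N$,

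$$\|f_{\mathbf x}-e_tf_{\hat{\mathbf x}}\|\le\beta:=C\kappa\nu/\sqrt k .$$

If $\beta>1$, output $\mathbf 0$, which has distortion $1$. Otherwise call two candidates *close* if $\|f_{\hat{\mathbf x}}-e_tf_{\hat{\mathbf x}'}\|\le3\beta$ for some $t$ in a grid of mesh $e^{-\lambda}$ in $[-4N,4N]^d$. Output a candidate that is close to more than half of all candidates.

Such a candidate exists, because any two good candidates are close. It is itself close to a good candidate, so its distance from $\mathbf x$ is at most $4\beta$. The distortion is therefore at most $16\min\{1,\beta^2\}$, where

$$\beta^2=C\kappa^2\sigma^2q^r/R\le\lambda^C\kappa^2\sigma^2R^{r-1}. \tag{8}$$

For part (b), take $r=2$, so that $B\ge LR^2\ge q^2$. If the condition $\nu_0^2\le ck/q$ fails, then $\sigma^2R\ge\lambda^{-C}$, and the output $\mathbf 0$ meets the claimed bound. Otherwise Eq. (8) proves it.

For part (c), take $r=3$. The assumption $\sigma\le n^{-C_1}$ gives $\nu\le n^{-C}$, so Eq. (8) applies with $\kappa=1$.

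For Theorem 4, let $r=d+1$. Acquire one row as the scout, run Step 1, and then acquire only row $J$. Now $B=2q$, and Lemma 10(ii) applies with $\nu=\nu_0=\sigma\sqrt{2qs}$ for at least $90\%$ of the indices $j_0$. The same majority rule gives distortion at most $C\sigma^2q/R\le L\sigma^2$. ∎

## IV. Proof of the Necessary Conditions

### A. Test Images

Put

$$a=\frac1{100},\qquad w=\lambda^3k^{-1/d},\qquad M=\frac{Nw}{6\lambda},\qquad\rho=sw^d=\frac{\lambda^{3d}}R .$$

Our assumptions give $w\le\frac18$, $N\ge8\lambda^3$ and $\rho\le1$. They also give $M\ge\lambda^2/6\ge10^4$.

Let $Q=M(\mathbf I_d+H)$, where the entries of $H$ lie in $[-\frac1{2d},\frac1{2d}]$. Both $|Qv|$ and $|Q^Tv|$ then lie between $M|v|/2$ and $3M|v|/2$. For $\phi_1,\phi_2\in[0,1]^d$ and $0\le\tau\le1$, define

$$P(v)=\sum_{z\in\mathbb Z^d}\chi\Big(\frac{v-z}w\Big),\qquad F_i(\omega)=\chi\Big(\frac{\omega-u_i/4}a\Big)P(Q\omega-\phi_i),\qquad F^\tau=F_1+e_{\tau u_2}F_2 .$$

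Thus $F^\tau$ has two components, the second of which is displaced by $\tau$ pixels.

We have $0\le F_i\le1$. Moreover, $F_i$ vanishes outside the union $E_i$ of the *peaks*

$$\{\omega:\ |\omega-u_i/4|\le2a,\ |Q\omega-\phi_i-z|\le2w\},\qquad z\in\mathbb Z^d.$$

Each peak has diameter at most $8w/M=48\lambda/N$. The sets $E_1$ and $E_2$ are disjoint, so $A=\|F^\tau\|$ does not depend on $\tau$.

*Lemma 11:* We have $cw^d\le A^2\le Cw^d$. There are images $\mathbf x^\tau\in\Sigma_k$ with

$$\sup_{\mathbb K}|f_{\mathbf x^\tau}-F^\tau/A|\le\delta,\qquad\operatorname{dist}(\mathbf x^0,\mathbf x^\tau)\ge c\tau-\delta .$$

*Proof:* The function $P(Q\omega-\phi_i)^2$ is periodic with respect to the lattice $Q^{-1}\mathbb Z^d$. Its mean lies between $(2w)^d$ and $(4w)^d$, and a period cell has diameter at most $2/M\le a/50$. Its integrals over the cube $K_i=\{|\omega-u_i/4|\le a/4\}$ and over the concentric cube of radius $2a$ are therefore both comparable to $w^d$. This bounds $A$, and also gives $\|F_i\|_{L^2(K_i)}\ge cA$.

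The Fourier coefficients of $P$ are $w^d\hat\chi(wj)$ for $j\in\mathbb Z^d$. By Eq. (3), they have $\ell_1$ norm at most $C\lambda^d$, and those with $|j|>\lambda/w$ contribute negligibly. Each remaining term contributes to $F^\tau$ a multiple of $\chi((\omega-u_i/4)/a)e_v(\omega)$, with

$$|v|\le|Q^Tj|+1\le N/4+1 .$$

Apply Lemma 6 to each such term. It follows that $F^\tau$ is uniformly within $\delta$ of a combination of at most $C(\lambda^2/w)^d=Ck/\lambda^d$ functions $e_p$. All of them have $|p|\le N/4+1+\lambda/a<N/2$.

A pixel is a combination of at most $2^d\log_2N$ Haar vectors, so the resulting image is $k$-sparse in both bases. Normalize it to obtain $\mathbf x^\tau$. Since $A\ge c/\sqrt n$, the error stays negligible.

For the distance, choose $\mu\in Q^{-1}\mathbb Z^d$ with $|\mu-au_2/2|\le a/4$. For $\omega\in K_i$ we have $F_i(\omega+\mu)=F_i(\omega)$, and for every $t$,

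$$|e_t(\mu)-1|\le|e_t(\omega+\mu)-1|+|e_t(\omega)-1| .$$

Multiplying by $F_i(\omega)$ and taking the norm in $L^2(K_i)$ gives $\|(e_t-1)F_i\|\ge cA|e_t(\mu)-1|$. Apply this to $F_1$ with $t$, and to $F_2$ with $t+\tau u_2$. For every $t\in\mathbb R^d$ we obtain

$$\|F^0-e_tF^\tau\|\ge cA\big(|e_t(\mu)-1|+|e_{t+\tau u_2}(\mu)-1|\big)\ge cA\,|e_{\tau u_2}(\mu)-1|\ge cA\tau .$$

Dividing by $A$ proves the last claim. ∎

Now take the entries of $H$ and the vectors $\phi_1,\phi_2$ to be independent and uniform in their ranges.

*Lemma 12:* For fixed $\omega,\omega',\omega''\in\mathbb K$ and $i\in\{1,2\}$,

$$\mathbb P(\omega\in E_i)\le(4w)^d,\qquad\mathbb P(\omega\in E_1,\ \omega'\in E_2)\le(4w)^{2d},$$

$$\mathbb P(\omega,\omega'\text{ lie in different peaks of }E_i,\ \omega''\in E_{3-i})\le Cw^{3d}.$$

*Proof:* The first two bounds hold for each fixed $Q$, because $\phi_1$ and $\phi_2$ are independent and uniform.

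For the third, put $v=\omega-\omega'$. The event requires $Qv$ to be within $4w$ of a nonzero integer vector. In particular $|Qv|\ge\frac12$, so we may assume that $M|v|\ge\frac13$.

Choose $l$ with $|v_l|=|v|$, and condition on all columns of $H$ except the $l$-th. The coordinates of $Qv$ are then independent and uniform on intervals of length $M|v|/d\ge1/(3d)$. Each is within $4w$ of an integer with probability at most $Cw$. The requirement on $Q$ thus has probability at most $Cw^d$. Given $Q$, the event that $\omega\in E_i$ and $\omega''\in E_{3-i}$ has probability at most $(4w)^{2d}$. ∎

### B. Proof of the Lower Bounds in Theorem 1

Fix any design. Let $X_2$ count the pairs of samples in a common segment with one in $E_1$ and one in $E_2$. Let $X_3$ count the triples of samples in a common segment that satisfy the last event of Lemma 12 for some $i$. By that lemma and Markov's inequality, we can fix $Q,\phi_1,\phi_2$ so that

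$$X_2\le CB\rho^2,\qquad X_3\le CB\rho^3. \tag{9}$$

We choose displacements that make a moving $\mathbf x^0$ imitate a stationary $\mathbf x^\tau$. Call a sample a *hit* if it lies in $E_1\cup E_2$. At all other samples, both $F^0$ and $F^\tau$ vanish.

If $\Omega_b$ misses $E_2$, set $\theta_b=0$. If it meets $E_2$ but misses $E_1$, set $\theta_b=\tau u_2$. In both cases $e_{\theta_b}F^0=F^\tau$ on $\Omega_b$.

Otherwise call the segment *mixed*. Pick hits $\omega\in E_1$ and $\omega'\in E_2$, and let $\theta_b\in\operatorname{span}(u_1,u_2)$ solve

$$\omega\cdot\theta_b=0,\qquad\omega'\cdot\theta_b=\tau\omega'_2 . \tag{10}$$

The matrix of this system is entrywise within $1/50$ of $\mathbf I_2/4$, so $|\theta_b|\le2\tau$. The discrepancy $|e_{\theta_b}F^0-F^\tau|$ is then:

- zero at $\omega$ and $\omega'$;
- at most $C\tau\lambda/N$ on the two peaks that contain them;
- at most $C\tau$ at every other hit.

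The mixed segments contain at most $2X_2$ hits in total. Each hit outside the two chosen peaks forms, together with $\omega$ and $\omega'$, a distinct triple counted by $X_3$. Since $mA^2\ge cB\rho$, Lemma 11 gives

$$\frac1m\sum_b\|e_{\theta_b}f_{\mathbf x^0}-f_{\mathbf x^\tau}\|_{\Omega_b}^2\le C\tau^2Y+\delta,\qquad Y:=\frac{(\lambda/N)^2X_2+X_3}{B\rho}. \tag{11}$$

Take $\tau=\min\{1,c\sigma/\sqrt Y\}$ with $c$ small, and $\tau=1$ if $Y=0$. The left side of Eq. (11) is then at most $\sigma^2$. So the noiseless data of $\mathbf x^\tau$ are also admissible data for $\mathbf x^0$.

By Eq. (9) we have $Y\le C$. Hence $\tau\ge c\sigma$, which dominates the negligible term in Lemma 11. By the triangle inequality, every decoder is at distance at least $c\tau$ from one of the two images. Therefore

$$D(\Omega)\ge c\min\{1,\sigma^2/Y\}. \tag{12}$$

It remains to bound $Y$, using the fact that $X_2$ and $X_3$ are integers.

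(a) If $B\le R^2/L$, then both bounds in Eq. (9) are less than $1$. Thus $Y=0$ and $D(\Omega)\ge c$.

(b) If $B\le R^3/L$, then $X_3=0$. Thus $Y\le C\lambda^2\rho/N^2=C\lambda^{3d+2}/(N^2R)$.

(c) If $d=2$, then $R\le N^2$, so $\lambda^2/N^2\le\rho$. For every $B$, we get $Y\le C\rho^2=C\lambda^{12}/R^2$.

Substituting in Eq. (12) completes the proof of Theorem 1. ∎

### C. Proofs of Theorems 2, 3 and 5

*Proof of Theorem 2:* By Lemma 12 and averaging, we can fix $Q,\phi_1,\phi_2$ so that the sampling distribution gives $E_1\cup E_2$ mass at most $2(4w)^d$. The probability that some segment has three hits is then at most $CB\rho^3\le1/\lambda$.

Outside this event, every mixed segment has exactly two hits, and Eq. (10) fits both of them exactly. The argument of Section IV-B therefore applies with $\tau=1$. ∎

*Proof of Theorem 3:* Draw $Q,\phi_1,\phi_2$ as in Lemma 12, and let the image be $\mathbf x^0$ or $\mathbf x^1$ with equal probability. With probability at least $0.9$, no segment is mixed and the number $Z$ of segments meeting $E_2$ is at most $CB\rho$. Condition on a design and parameters for which this holds.

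Let $\Delta_b=u_2$ on those $Z$ segments, and $\Delta_b=0$ on the others. The noiseless data of $\mathbf x^1$ with displacements $\theta_b$ agree, up to negligible error, with those of $\mathbf x^0$ with displacements $\theta_b+\Delta_b$.

Apply Pinsker's inequality to the displacements and to the noise. The two laws of $\mathbf y$ are at total variation distance at most

$$\frac{\sqrt Z}U+\frac{\sqrt m\,\delta}\sigma\le0.1,$$

because $Z\le C\lambda^{3d}R/L$ and $m\le n^2$. Since $\operatorname{dist}(\mathbf x^0,\mathbf x^1)\ge c$, every decoder has distortion at least a constant with overall probability at least $0.9\times0.45>1/3$. The same bound then holds for some fixed image. ∎

*Proof of Theorem 5:* Let $\ell=\min\{k,N\}/\lambda^4$. For $h\in\{\frac18,\frac14\}$, consider

$$\chi_1(\ell\omega_1)\,\chi_1\big((\omega_2-h)/a\big).$$

Apply Lemma 6 in each coordinate. This function is within $\delta$ of the transform of an image on $\Gamma$ with at most $C\lambda^2\ell\le Ck/\lambda^2$ pixels. Its norm is at least $c/\sqrt\ell$. As in Lemma 11, normalizing gives images $\mathbf x,\mathbf x'\in\Sigma_k$.

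The two supports lie in disjoint annuli. Their nonzero integer translates miss the disc of radius $1/\sqrt2$, which contains every rotation of $\mathbb K$. On this disc, both transforms are therefore negligible outside the two supports.

Both supports lie in one sector of opening at most $40/\ell$. Each of the $s$ points thus rules out a set of angles of measure at most $40/\ell$. Some angle in $[0,41s/\ell]$ is not ruled out, and it has the required property. ∎

## V. Conclusions

We determined, up to logarithmic factors, the worst-case cost of pooling short Fourier segments under unknown translations. At polynomially small noise, the best non-adaptive design needs $k\sqrt B$ samples. In two dimensions, the distortion penalty is $nk/s$ above this threshold, and falls to $(k/s)^2$ at $kB^{2/3}$ samples. No further increase in the number of segments reduces it, but one round of feedback removes it. For translational motion, this supplies the Fourier analysis, the necessary conditions and the efficient decoders requested in [1].

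The results concern a single receiver coil and worst-case sparse images, and typical images may need far fewer segments. The necessary conditions apply to every sampling trajectory, whereas our designs place samples freely.

Several questions remain open. We have not shown that $kB^{2/3}$ independent random samples are sufficient. The optimal distortion for $B\gg R^3$ is not determined here when $d\ge3$ or when the noise is large. The exact distortion rates under Gaussian noise are also open.

## References

[1] M. Akçakaya and V. Tarokh, "Distortion-based achievability conditions for joint estimation of sparse signals and measurement parameters from undersampled acquisitions," *Proc. IEEE ISIT*, 2013.

[2] E. J. Candès, J. Romberg and T. Tao, "Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information," *IEEE Trans. Inf. Theory*, vol. 52, pp. 489-509, 2006.

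[3] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[4] M. Usman et al., "Motion corrected compressed sensing for free-breathing dynamic cardiac MRI," *Magn Reson Med*, vol. 70, pp. 504-516, 2013.

[5] Z. Yang, C. Zhang and L. Xie, "Sparse MRI for motion correction," arXiv:1302.0077, 2013.

[6] L. Cordero-Grande et al., "Motion corrected MRI with DISORDER: distributed and incoherent sample orders for reconstruction deblurring using encoding redundancy," arXiv:1910.00540, 2019.

[7] H. Ohlsson, Y. C. Eldar, A. Y. Yang and S. S. Sastry, "Compressive shift retrieval," arXiv:1303.4996, 2013.

[8] T. Klug, K. Wang, S. Ruschke and R. Heckel, "MotionTTT: 2D test-time-training motion estimation for 3D motion corrected MRI," arXiv:2409.09370, 2024.

[9] A. G. Roberts, T. Hossain, M. Olchanyi and J. E. Iglesias, "A Fisher information bound for retrospective motion correction and reconstruction in MRI," arXiv:2612.29145, 2026.

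[10] A. Perry, J. Weed, A. S. Bandeira, P. Rigollet and A. Singer, "The sample complexity of multi-reference alignment," arXiv:1707.00943, 2017.

[11] R. L. Ehman and J. P. Felmlee, "Adaptive technique for high-definition MR imaging of moving structures," *Radiology*, vol. 173, pp. 255-263, 1989.

[12] D. Polak et al., "Scout accelerated motion estimation and reduction (SAMER)," *Magn Reson Med*, vol. 87, pp. 163-178, 2022.

[13] R. Alaifari, I. Daubechies, P. Grohs and R. Yin, "Stable phase retrieval in infinite dimensions," *Found. Comput. Math.*, vol. 19, pp. 869-900, 2019.

[14] P. Boufounos, V. Cevher, A. C. Gilbert, Y. Li and M. J. Strauss, "What's the frequency, Kenneth?: sublinear Fourier sampling off the grid," *Algorithmica*, vol. 73, pp. 261-288, 2015.

[15] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *J. Comput. Syst. Sci.*, vol. 74, pp. 97-114, 2008.

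[16] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
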